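# FROM SHARED FAILURES TO HORIZON-FREE MEMORY: A CALIBRATION LAW FOR FINITE-STATE CONTROL IN MARKOV ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A history summary can be tested offline by cutting an episode, replacing its past with one of $K$ labels, and checking the later decisions. Converting such summaries into an online $K$-state machine is known to cost the sum of their error probabilities in the worst case. That sum charges a bad episode once for every cut at which it fails. We prove that it need never be charged more than $K$ times. For any deterministic history-dependent policy in a finite, fully observed Markov environment, some $K$-state controller reproduces the whole episode except with probability $60\,\mathbb E\min\{W,K\}$, where $W$ counts the wrong cuts. So if all cuts are right together on a $1-\varepsilon$ fraction of episodes, the online error is at most $60K\varepsilon$ at every horizon $N$. For $K\ge2$ and $N\ge K^2$, the worst optimal error is $\Theta(\min\{K\varepsilon,1\})$. The lower bound needs only independent observations and a binary terminal target. The controller can be built in polynomial time from simulated episodes. As a consequence, we obtain a length-independent isoperimetric inequality for ordered branching programs, with optimal dependence on width.

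## 1 INTRODUCTION

An offline encoder may reread the whole history before choosing a label. A controller with $K$ memory states has only its old state and the new observation. Anonymous (2027) measured the gap between them for independent observations and a binary terminal answer. If every cut has a $K$-label summary with error at most $\varepsilon$, the best $K$-state machine has worst-case error $\Theta(\min\{N\varepsilon,1\})$ at horizon $N$. On long episodes, this makes offline accuracy a weak guarantee. Can the same summaries be scored in a way that certifies online memory at every horizon?

**Many wrong cuts, one bad episode.** Take one-bit summaries and a million steps. Suppose one episode in ten thousand defeats the summaries at every cut, and all other episodes pass every cut. The cut errors sum to about $100$, so a bound based on that sum says nothing.

It is tempting to discard the bad episodes and treat the remaining task as exact. However, a controller cannot recognize a bad episode in advance. It must also update its state as if its past were some other past with the same label. Each substitution creates a new imagined episode, and any of these million imagined episodes may be bad. We show that the substitutions can nevertheless be chosen so that a two-state controller errs with probability at most $1.2\%$.

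**How many wrong cuts should count?** Let $W$ be the number of cuts whose summaries lead to a wrong decision on a given episode. We consider a deterministic reference policy in a finite, fully observed Markov environment. Terminal tasks with independent observations are a special case. We prove that the best $K$-state controller has error

$$E_{\rm seq}(K)\le 60\,\mathbb E\min\{W,K\}. \tag{1}$$

Replacing the minimum by $W$ recovers the earlier upper bound up to a constant. Replacing it by $K\mathbf 1\{W>0\}$ removes the horizon. If the *joint error* $\mathbb P\{W>0\}$ is at most $\varepsilon$, the worst optimal online error is

$$\Theta(\min\{K\varepsilon,1\}),\qquad K\ge2,\quad N\ge K^2. \tag{2}$$

**What the law certifies.** The best joint error is also a lower bound on the best online error. It therefore determines that error within a factor $60K$, however long the task is. The encoders at different cuts need not have compatible updates, and the controller uses no additional states. Its actions may affect its later observations.

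**What is new in the proof.** Replacing a past by a representative with the same label is an established idea (Feldman et al., 2010; Woodruff & Yang, 2019; Du et al., 2023). When summaries can err, the usual analysis pays for every replacement. We link the real past to its current representative by a chain of $O(K)$ histories and recover the cost of links that become redundant. This requires choosing representatives by their future risk, and sometimes moving to a safer label.

## 2 MEASURING SHARED FAILURES AND EXECUTION ERROR

All observation and action sets are finite. An episode has $N$ steps. The first observation has a fixed law, and $O_{t+1}\sim P_t(\cdot\mid O_t,A_t)$. A deterministic *reference policy* chooses $A_t=\pi(O_{\le t})$ and may use unlimited memory. Probabilities refer to its episodes. A *history* is an observation prefix of positive probability.

A *summary system* supplies two maps at each cut $1\le t<N$. The encoder $e_t$ maps a history of length $t$ to a label in $[K]=\{0,\dots,K-1\}$. The decoder $d_t$ maps a label and later observations $O_{t+1:j}$ to an action for step $j$. Put

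$$Z_t=\mathbf 1\{d_t(e_t(O_{\le t}),O_{t+1:j})\ne A_j\text{ for some }j>t\},\qquad W=\sum_{t=1}^{N-1}Z_t. \tag{3}$$

Let $e_0$ be constant and $Z_0=0$. The *optimal joint error* $E_{\rm joint}(K)$ is the minimum of $\mathbb P\{W>0\}$ over summary systems.

A $K$-state *controller* starts in a fixed state and computes $(A'_t,S_t)=u_t(S_{t-1},O_t)$ with $S_t\in[K]$. Its tables may depend on $t$. Its *error* is the probability that $A'_t\ne A_t$ for some $t$ when it reads the reference episode. When it acts in the environment, its episode can be coupled to agree with the reference episode until that first difference. Let $E_{\rm seq}(K)$ be the smallest error. Independent random draws cannot lower it, since they can be fixed to their best values.

A controller supplies its own summary system: encode its state, and decode by continuing to run it. No cut is wrong on an episode that it reproduces. Hence

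$$E_{\rm joint}(K)\le E_{\rm seq}(K). \tag{4}$$

A *terminal task* has independent observations, only one available action before step $N$, and $A_N=f(O_{\le N})\in\{0,1\}$. For these tasks and $K\ge2$, the quantities $\mathbb EZ_t$ and $E_{\rm seq}(K)$ are the cut and execution errors of Anonymous (2027).

Finally, define the *joint calibration profile*

$$\Gamma^{\rm joint}_{N,K}(\varepsilon)=\sup\{E_{\rm seq}(K):E_{\rm joint}(K)\le\varepsilon\}, \tag{5}$$

where the supremum is over environments and reference policies of horizon $N$.

## 3 THE CALIBRATION LAW: AT MOST K WRONG CUTS COUNT

**Theorem 1** (Capped cut inequality). *Consider a finite, fully observed Markov environment, a deterministic reference policy and any $K$-label summary system. There is a deterministic $K$-state controller with error at most $60\,\mathbb E\min\{W,K\}$. In particular, at every horizon,*

$$E_{\rm joint}(K)\le E_{\rm seq}(K)\le 60K\,E_{\rm joint}(K). \tag{6}$$

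The next result shows that the factor $K$ is necessary on long tasks.

**Theorem 2** (Joint calibration profile). *For $K\ge2$, $N\ge2$ and $0\le\varepsilon\le1$,*

$$\frac1{28}\min\bigl\{1,\ \varepsilon\min(K,\sqrt N)\bigr\}\le\Gamma^{\rm joint}_{N,K}(\varepsilon)\le\min\bigl\{1,\ 60\,\varepsilon\min(K,N)\bigr\}. \tag{7}$$

*Thus (2) holds with absolute constants. For every $M$, there is a terminal task with $E_{\rm joint}(K)\le\varepsilon$ on which the lower bound applies to all $M$-state controllers. If $N$ is sufficiently large in terms of $K$, $M$ and $\varepsilon$, every observation of this task can be a single bit.*

Inverting (7) gives the required offline accuracy.

**Corollary 3** (Accuracy budget). *Let $K\ge2$, $N\ge K^2$ and $0<\delta<1/28$. For $\Gamma^{\rm joint}_{N,K}(\varepsilon)\le\delta$, it is sufficient that $\varepsilon\le\delta/(60K)$ and necessary that $\varepsilon\le28\delta/K$.*

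Theorem 1 also limits how robust a finite-state computation can be. An *ordered branching program* of width $K$ is a time-dependent $K$-state machine that reads each input once, in order.

**Corollary 4** (Isoperimetry for finite memory). *Let an ordered branching program of width $K$ compute a Boolean function $F$ of independent, finitely valued inputs $X_1,\dots,X_n$. Fix any input $x'$. Let $\operatorname{sens}(X)$ count the positions $i$ at which replacing $X_i$ by $x'_i$ changes $F(X)$. Then*

$$\min\{\mathbb P(F=0),\mathbb P(F=1)\}\le60\,\mathbb E\min\{\operatorname{sens}(X),K\}. \tag{8}$$

For a balanced $F$, one changed symbol therefore reverses the answer on at least a $1/(120K)$ fraction of inputs, regardless of $n$. A modular counter shows that the order $1/K$ is optimal.

Section 4 proves Theorem 1 and describes the lower-bound task. Appendix A completes Theorem 2 and Corollary 4.

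## 4 WHY THE LAW HOLDS AT THE SAME STATE BUDGET

We first assign a risk to each history and use it to define the controller. We then bound the controller's error with a potential function.

### 4.1 From summaries to a controller

**Checkpoints.** Choose an offset $r\in[K]$. Call step $t$ a *checkpoint* if $t\equiv r\pmod K$, and *ordinary* otherwise. Define the set of bad episodes

$$\mathcal B=\{W>K\}\cup\{Z_{t-1}=1\text{ for some checkpoint }t\}.$$

For a history $q$ of length $t$, define its *risk* and its *current error* by

$$\beta(q)=\mathbb E\Bigl[\mathbf 1_{\mathcal B}+\frac{\mathbf 1_{\mathcal B^c}}K\sum_{j=t}^{N-1}Z_j\ \Bigm|\ q\Bigr],\qquad z(q)=\mathbb E[\mathbf 1_{\mathcal B^c}Z_{t-1}\mid q]. \tag{9}$$

Both lie in $[0,1]$, and $z=0$ at checkpoints. If $t<N$ and $O$ is the next observation, then

$$\beta(q)=\mathbb E\bigl[\beta(qO)+z(qO)/K\bigr]. \tag{10}$$

An episode with $W\le K$ is bad for at most $W$ offsets. Averaged over $r$, therefore, $\mathbb P(\mathcal B)\le\mathbb E\min\{W,K\}/K$. Also, $W\mathbf 1_{\mathcal B^c}\le\min\{W,K\}$ for every offset. So on average over $r$,

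$$\mathbb E\,\beta(O_1)\le\frac2K\,\mathbb E\min\{W,K\}. \tag{11}$$

Fix an offset satisfying (11).

**Conflicts.** Let $q,q'$ be histories of length $t$ with the same last observation. Continue both under $\pi$. Give them the same next observation as long as their actions from step $t$ onward have agreed, and continue them independently afterward. Define

$$\Delta(q,q')=\mathbb P\{\text{neither episode is in }\mathcal B,\text{ and their actions differ at some step }j\ge t\}.$$

This quantity is symmetric. Call $\lambda(q)=e_{t-1}(q_{\le t-1})$ the *incoming label* of $q$.

**Lemma 5.** *For such a pair:*

1. *If $\lambda(q)=\lambda(q')$, then $\Delta(q,q')\le z(q)+z(q')$. At a checkpoint this gives $\Delta(q,q')=0$.*
2. *If $\pi(q)\ne\pi(q')$, then $\beta(q)+\beta(q')+\Delta(q,q')\ge1$.*
3. *If $\pi(q)=\pi(q')$ and $t<N$, then $\Delta(q,q')=\mathbb E\,\Delta(qO,q'O)$.*

*Proof.* For (1), the case $t=1$ has $q=q'$. Otherwise, let $j\ge t$ be the first step with different actions. The decoder $d_{t-1}$ receives the same label and the same observations $O_{t:j}$ in both episodes. It is therefore wrong in at least one.

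For (2), the actions already differ. Either one of the episodes is bad or the event defining $\Delta$ occurs.

For (3), condition on the shared next observation. □

**Candidates.** At step $t$, consider an old state $s$ and an observation $o$. At an ordinary step, a *candidate* for $(s,o)$ is a length-$t$ history $p$ that ends in $o$ and has $\lambda(p)=s$. Its *score* is

$$v(p)=\beta(p)+\frac{z(p)}{2K}. \tag{12}$$

Put $L=5K$. At a checkpoint, a *route* for $(s,o)$ is a list $(p_1,\dots,p_k)$ of length-$t$ histories ending in $o$, with $\lambda(p_1)=s$. Its score is

$$v(p_1,\dots,p_k)=\beta(p_k)+\frac1{2L}\Bigl[\sum_{i=1}^k\bigl(\beta(p_i)-\beta(p_k)\bigr)_++\sum_{i=2}^k\Delta(p_{i-1},p_i)\Bigr]. \tag{13}$$

A route allows a move to a safer label. It is charged for conflicts and for risk in excess of the risk at its destination.

To *erase a loop* from a list, delete all entries strictly between two nonadjacent entries with the same incoming label. This keeps the first and last entries. By Lemma 5(1), it cannot increase a route's score. When no loop remains, each label occurs at most twice. The candidates at a checkpoint are the routes with at most $2K$ entries.

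**The controller.** Start in the constant state $e_0$. At step $t$, take a candidate of least score for $(S_{t-1},O_t)$, breaking ties in a fixed way. Let $p$ be its last history. Set

$$A'_t=\pi(p),\qquad S_t=e_t(p). \tag{14}$$

Table entries with no candidate are arbitrary. The choice depends only on $(t,S_{t-1},O_t)$, so this is a deterministic $K$-state controller.

### 4.2 Why a short chain of histories is enough

For the analysis, we maintain a *chain* $C=(q_1,\dots,q_n)$ of histories with the same length and last observation. At the start of step $t$, the entry $q_1$ is the real history and $\lambda(q_n)=S_{t-1}$. The initial chain is $(O_1)$. Each step has three parts.

1. At a checkpoint, erase loops from the chain until none remains.
2. Append the controller's candidate, and call the result $C'$.
3. If two entries of $C'$ have different current actions, *stop*. Otherwise, if $t<N$, extend every entry by the real observation $O_{t+1}$.

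A candidate always exists, because $q_n$ alone is one. If the process does not stop, the controller's action is correct. In that case all entries also have the same next-observation law, so their extensions are histories. Rule (14) restores the condition on the last label.

Before the first checkpoint, the chain has at most $K$ entries. After any checkpoint it has at most $4K$, and it gains $K-1$ before the next. Hence $n\le L$ always.

Give the entries *masses*

$$m_1=\beta(q_1),\qquad m_j=\beta(q_j)+\Delta(q_{j-1},q_j)\quad(j\ge2),$$

and define weights

$$a_j=L+j,\qquad c_n=4L^2+\sum_{j=n+1}^La_j.$$

These satisfy $L<a_j\le2L$, $c_n=c_{n+1}+a_{n+1}$ and $a_1+c_1\le6L^2$. The potentials are

$$\Phi(C)=\sum_{j=1}^na_jm_j+c_n\beta(q_n),\qquad\Phi^+(C)=\Phi(C)+\frac{c_n}Kz(q_n). \tag{15}$$

The term $c_n\beta(q_n)$ reserves risk for the unused positions. The increasing weights ensure that erasing an entry also releases some potential from every later entry.

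Let $v^*(C)$ be the least score of a candidate for $(S_{t-1},O_t)$ that uses only entries of $C$.

**Lemma 6** (One step). *If the appended candidate has score at most $v^*(C)+\sigma$, where $\sigma\ge0$, then*

$$\Phi(C')\le\Phi^+(C)+6L^2\sigma.$$

*Proof.* **Ordinary step.** Let $p$ be the appended history. By Lemma 5(1), its mass is at most $\beta(p)+z(p)+z(q_n)$. Since $a_{n+1}\le2L\le c_n/(2K)$,

$$\Phi(C')\le\sum_{j\le n}a_jm_j+c_n\Bigl[\beta(p)+\frac{z(p)}{2K}+\frac{z(q_n)}{2K}\Bigr].$$

Now use $v(p)\le v(q_n)+\sigma$ and $c_n\le6L^2$.

**Checkpoint: erasing.** Fix $\delta=v^*(C)$. For the current chain, whose length we continue to call $n$, put

$$\Psi=\sum_{j\le n}a_jm_j+c_n\delta.$$

The one-entry route $(q_n)$ gives $\delta\le\beta(q_n)$, so initially $\Psi\le\Phi(C)$. We claim that no erasure increases $\Psi$.

Suppose positions $i+1,\dots,i+h$ are deleted. The newly adjacent entries have zero conflict, so no surviving mass increases. Each later entry moves down $h$ positions. Set $w_j=a_j$ for $i<j\le i+h$, and $w_j=h$ for $i+h<j\le n$. The change in $\Psi$ is at most

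$$A\delta-\sum_{j>i}w_jm_j,\qquad\text{where }A=c_{n-h}-c_n. \tag{16}$$

The sum of the $w_j$ is the total weight removed from the chain. Thus

$$\sum_{j>i}w_j=\sum_{j=n-h+1}^na_j=A\le2Lh,\qquad w_j\ge h. \tag{17}$$

Let $b=\min_{j>i}\beta(q_j)$ in the chain before this deletion, attained at position $g$. The reversed list $(q_n,q_{n-1},\dots,q_g)$ is a route made of entries of $C$. Erasing its loops gives a candidate of no larger score. Therefore

$$\delta\le b+\frac1{2L}\sum_{j>i}(m_j-b).$$

Every term $m_j-b$ is nonnegative, so (17) gives

$$A\delta\le Ab+h\sum_{j>i}(m_j-b)\le\sum_{j>i}w_jm_j.$$

Hence (16) is nonpositive, which proves the claim.

**Checkpoint: appending.** Let $n$ be the length after erasure, and append $(p_1,\dots,p_k)$. Write $D$ for the square bracket in (13). Since $\Delta(q_n,p_1)=0$, the new entries and the new reserve contribute at most

$$\Bigl(\sum_{i=1}^ka_{n+i}+c_{n+k}\Bigr)\beta(p_k)+2LD\le c_n\Bigl(\beta(p_k)+\frac D{2L}\Bigr)\le c_n(\delta+\sigma).$$

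The first inequality uses $c_n\ge4L^2$. Thus $\Phi(C')\le\Psi+c_n\sigma\le\Phi^+(C)+6L^2\sigma$. □

*Proof of Theorem 1.* Let $C_t$ be the chain at the start of step $t$. The controller minimizes over all candidates, so Lemma 6 applies with $\sigma=0$ and gives $\Phi(C'_t)\le\Phi^+(C_t)$.

Suppose the process continues past step $t$. By (10) and Lemma 5(3), no mass increases in conditional expectation when the entries are extended. Applying (10) to the reserve term as well gives

$$\mathbb E[\Phi^+(C_{t+1})\mid O_{\le t}]\le\Phi(C'_t).$$

Hence $\Phi(C'_t)$, held constant after stopping, is a nonnegative supermartingale. Its initial mean is at most $\mathbb E\,\Phi^+(C_1)\le6L^2\,\mathbb E\beta(O_1)$.

At a stop, two adjacent entries have different actions. By Lemma 5(2), their masses sum to at least one, so $\Phi(C'_t)\ge L$. The controller can err only if the process stops. Markov's inequality and (11) bound this probability by

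$$6L\,\mathbb E\beta(O_1)\le60\,\mathbb E\min\{W,K\}.$$

Finally, (6) follows from (4) and $\min\{W,K\}\le K\mathbf 1\{W>0\}$. □

### 4.3 Why the best controller can still pay the factor K

A large random table followed by a random index defines a bit: the selected entry. An encoder that can reread the table knows this bit. A machine with bounded memory learns almost nothing about it.

Let $G_1,\dots,G_n$ be successive bits of this kind. The last observation contains a uniform shift $Y$ modulo an even number $\ell\le K$, and an independent flag $R\sim\mathrm{Bernoulli}(p)$. The target is

$$f=R\cdot\mathbf 1\Bigl\{\Bigl(Y+\sum_iG_i\Bigr)\bmod\ell<\ell/2\Bigr\}. \tag{18}$$

At any cut, the encoder sends the completed sum modulo $\ell$. The decoder omits the one bit whose table and index lie on opposite sides of the cut. An omission matters only when $R=1$ and the true total is $0$ or $\ell/2$. All cuts therefore fail inside one event of probability $2p/\ell$.

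An online machine misses every $G_i$. After order $\ell^2$ such bits, its uncertainty covers a constant fraction of the cycle, and its error has order $p$. Appendix A makes this precise.

## 5 TWO SUPPORTING RESULTS

**The controller can be built from rollouts.** Rule (14) minimizes over exponentially many histories. Lemma 6 only needs a candidate that competes with the current chain, and sampled chains supply one.

**Proposition 7.** *In the setting of Theorem 1, suppose we can sample the initial law and transition kernels and evaluate $\pi$, $e_t$ and $d_t$. Let each observation set have at most $Q$ elements, and let $0<\eta<1$. A randomized algorithm using $\operatorname{poly}(N,K,Q,1/\eta)$ time and calls outputs a deterministic $K$-state controller with expected error at most $60\,\mathbb E\min\{W,K\}+\eta$.*

Appendix B gives the proof.

**Posterior compilation does not obey the law.** Consider a terminal task with $N\ge3$. Let $O_1=(V,R)$, with $V$ a fair bit and $R\sim\mathrm{Bernoulli}(\varepsilon)$ independent of it. All later observations are fair bits, and $f=V$. For $t<N$ use

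$$e_t=V\oplus R\,(O_2\oplus\cdots\oplus O_t),$$

with decoders that answer with the label. The joint error is at most $\varepsilon$.

The posterior compiler of Anonymous (2027), with $e_N=f$, redraws a past from its conditional law given the label at every step. The label is independent of $R$, so each of the last $N-1$ steps flips the stored bit independently with probability $\varepsilon/2$. Its error is $[1-(1-\varepsilon)^{N-1}]/2$, which tends to $1/2$ for fixed $\varepsilon>0$. Thus Theorem 1 requires a different compiler.

## 6 THE CONTROL INTERPRETATION

**From agreement to return.** Suppose the episode's return lies in $[0,1]$. It may depend arbitrarily on the whole trajectory. The controller of Theorem 1 loses at most $60\,\mathbb E\min\{W,K\}$ in expected return relative to $\pi$. For terminal tasks, its state can be stored in the previous action under the writable-code conditions of Anonymous (2027, Section 6).

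**When the environment hides its state.** The proof uses the fact that histories with the same observation and action have the same next-observation law. Hidden state removes this property, but additional memory can approximately restore it.

**Proposition 8.** *(a) For every $M$ and $\eta>0$, there is a three-step task with dependent observations and a binary terminal action such that $E_{\rm joint}(2)=0$ and $E_{\rm seq}(M)\ge1/2-\eta$.*

*(b) Consider a finite partially observed Markov environment with $H$ hidden states, a deterministic reference policy and a $K$-label summary system. For every $\eta>0$, some controller with at most $K(1+\lceil61KNH/\eta\rceil)^H$ states has error at most $60\,\mathbb E\min\{W,K\}+\eta$.*

The extra states in (b) do not raise the cap on $W$. Appendix C proves both parts.

## 7 RELATED WORK

**From cut messages to online memory.** The closest work is Anonymous (2027). We take from it the same-budget comparison, the suffix-assisted cut test and the notion of a calibration profile. In our notation, its upper bound for terminal tasks is $2\,\mathbb EW$. In its lower-bound tasks, different cuts fail on different episodes, so those tasks are consistent with (1).

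Earlier conversions reconstruct a compatible prefix (Feldman et al., 2010; Woodruff & Yang, 2019) or resample one after amplifying a worst-case protocol (Du et al., 2023). Gopalan et al. (2012) build branching programs from representative prefixes, with a required accuracy that depends on the length. Theorem 1 uses no amplification and has no such dependence.

**Partially specified machines.** For a function with unspecified entries, compatible classes of prefixes must also be closed under transitions before they define a machine (Paull & Unger, 1959; see also Brody et al., 2011). Theorem 1 bounds the cost of omitting closure. Suppose the specified entries have product measure at least $1-\varepsilon$, and the prefixes at every cut can be divided into $K$ compatible classes. Then some width-$K$ program has error at most $60K\varepsilon$.

**Control and prediction.** Approximate information states give planning guarantees under reward-prediction and state-evolution conditions (Subramanian et al., 2022). We assume no relation between successive summaries. Errors in imitation can compound with the horizon (Ross & Bagnell, 2010). Foster et al. (2024) obtain horizon-independent statistical guarantees for behavior cloning with a suitable policy class. Our question is whether a $K$-state class contains an accurate imitator at all. Sharan et al. (2018) and Feng & Meng (2026) study memory for forecasting the observations themselves.

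**Isoperimetry.** A balanced function on the uniform $n$-cube has vertex boundary $\Omega(1/\sqrt n)$ (Harper, 1966). Efron & Stein (1981) bound variance by total influence. On the cube, Talagrand (1993) bounds it by a constant times the mean square root of sensitivity. Corollary 4 instead caps sensitivity at the program's width. The weight lemma of Braverman et al. (2014) is another length-independent bound that is linear in width. It requires regular programs, whereas (8) does not.

**Proof tools.** Our chains are related to canonical paths (Jerrum & Sinclair, 1989), and their accounting uses the potential method (Tarjan, 1985). The table-and-index gadget is the standard hard problem for one-way communication (Kremer et al., 1999). Proposition 8(a) is a two-link version of the chain problem of Cormode et al. (2019).

## 8 DISCUSSION

Separate cut accuracies do not show whether the same episodes fail repeatedly. In fully observed Markov environments, that information is enough to remove the horizon from the guarantee. A $K$-state controller need pay for at most $K$ wrong cuts per episode, up to a constant. On tasks with $N\ge K^2$, no smaller order of cap is valid.

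Two limitations remain. For horizons much shorter than $K^2$, the bounds in (7) differ, and we do not determine the profile. The test also requires exact agreement with a reference policy's actions. It makes no claim about summaries that preserve return by choosing different actions.

## AI USE DISCLOSURE

An AI system developed the results and wrote this paper. All results are analytical, and the proofs have not been machine-checked.

## A HIDDEN SYMBOLS AND THE LOWER BOUND

### A.1 Symbols that an online machine cannot retain

Fix laws $\nu_1,\dots,\nu_n$ on finite sets. Let $U_i$ be a table of $T$ independent draws from $\nu_i$, and let $J_i$ be a uniform index. All tables and indices are independent. The symbols $G_i=U_i(J_i)$ are then independent with laws $\nu_i$. Write $G=(G_1,\dots,G_n)$.

**Lemma 9.** *Suppose a deterministic $M$-state machine reads $U_1,(J_1,U_2),\dots,(J_{n-1},U_n)$ and reaches state $S_n$. The joint law of $G$ and $(S_n,J_n)$ is within total variation distance*

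$$\tau=\sqrt{\frac{n\ln M}{2T}}$$

*of the product of their marginal laws.*

*Proof.* Let $\mathcal T=(S_i,J_i)_{i\le n}$, and take $J_0$ to be constant. Fixing $\mathcal T$ imposes a separate constraint on each table. The constraint on $U_i$ depends only on $(S_{i-1},J_{i-1},S_i)$. The $G_i$ are therefore independent given $\mathcal T$, and

$$I(G;\mathcal T)=\sum_iI(G_i;S_{i-1},J_{i-1},S_i,J_i)=\sum_i\frac1T\sum_jI\bigl(U_i(j);S_i\mid S_{i-1},J_{i-1}\bigr).$$

The entries of $U_i$ are independent of one another and of $(S_{i-1},J_{i-1})$. Each inner sum is thus at most $I(U_i;S_i\mid S_{i-1},J_{i-1})\le\ln M$. Pinsker's inequality finishes the proof. □

### A.2 Proof of Theorem 2

The upper bound follows from Theorem 1 and $W<N$. The lower bound is trivial at $\varepsilon=0$, so assume $\varepsilon>0$.

Put $n=N-1$. Let $\ell$ be the largest power of two not exceeding $\min(K,2\sqrt n)$, and let $p=\min\{1,\ell\varepsilon/2\}$. Then $\ell\ge2$ and $\ell\ge\min(K,\sqrt N)/2$. Use tables of fair bits, the observations

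$$U_1,\ (J_1,U_2),\ \dots,\ (J_{n-1},U_n),\ (J_n,Y,R),$$

and the target (18). The summaries in Section 4.3 use $\ell\le K$ labels and have joint error at most $2p/\ell\le\varepsilon$.

First consider a predictor that knows $(Y,R)$ and has no information about $G$. Put $\theta(Y)=\mathbb P(f=1\mid Y,R=1)$. Its error is at least

$$p\,\mathbb E\min\{\theta,1-\theta\}\ge p\,\mathbb E[\theta(1-\theta)].$$

Let $G'$ be an independent copy of $G$, and put $D=\sum_i(G_i-G'_i)$. Write $\|D\|$ for the distance from $D$ to the nearest multiple of $\ell$. Over uniform $Y$, the two totals lie in different halves of the cycle with probability $2\|D\|/\ell$. Hence $2\,\mathbb E[\theta(1-\theta)]=\mathbb E[2\|D\|/\ell]$.

We use $1-\cos u\le u$ for $u\ge0$, and $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$. Since $\ell^2\le4n$,

$$\mathbb E\frac{2\|D\|}\ell\ge\frac{1-\mathbb E\cos(2\pi D/\ell)}\pi=\frac{1-\cos^{2n}(\pi/\ell)}\pi\ge\frac{1-e^{-\pi^2/4}}\pi>0.29.$$

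The uninformed predictor therefore has error at least $0.145p$.

An $M$-state controller answers from $(S_n,J_n,Y,R)$. By Lemma 9, its error is at least $0.145p-\tau$. For large enough $T$, this is at least

$$\frac p7\ge\frac1{28}\min\{1,\ \varepsilon\min(K,\sqrt N)\}.$$

For binary observations, take $n=K^2$ and let $T$ be a large power of two. Present $U_1,J_1,\dots,U_n,J_n,Y,R$ one bit at a time. These bits are independent. At each cut, encode the sum modulo $\ell$ of the completed $G_i$ and the part of $Y$ already read. The decoder omits at most one unfinished $G_i$, so the common failure event is unchanged.

Any machine reading these bits can be simulated by one reading the grouped observations. The lower bound $\min\{1,K\varepsilon\}/28$ therefore persists. Prepending constant bits gives every larger horizon. □

### A.3 Proof of Corollary 4

Take $\nu_i$ to be the law of $X_i$. Use the observations of Lemma 9 followed by $J_n$, with target $F(G)$. At cut $t$, encode the program's state after $G_1,\dots,G_{t-1}$. The decoder substitutes $x'_t$ for $G_t$ and reads the later symbols from the suffix. Thus $W=\operatorname{sens}(G)$.

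By Lemma 9, every $K$-state controller has error at least $\min\{\mathbb P(F=0),\mathbb P(F=1)\}-\tau$. Apply Theorem 1 and let $T\to\infty$. □

For optimality, take fair bits, an even $\ell\in\{K-1,K\}$, and $F=\mathbf 1\{(\sum_iX_i)\bmod\ell<\ell/2\}$. As $n\to\infty$, the residue becomes uniform and $F$ becomes balanced. One changed bit can alter $F$ at no more than four residues.

## B COMPILATION FROM ROLLOUTS

*Proof of Proposition 7.* Draw the offset uniformly, so that (11) holds in expectation. Put $n_0=\lceil3NKQ/\eta\rceil$ and $\xi=\eta/(72LN)$. Build the tables in time order, storing the candidate chosen for each entry.

At step $t$, simulate $n_0$ fresh copies of the chain process using the earlier candidates. Discard a copy if it has stopped or reached an entry with no stored candidate. Within each remaining chain, estimate every value of $\beta$, $z$ and $\Delta$ to accuracy $\xi$. These are means of $[0,1]$-valued functions of single or paired rollouts. By Hoeffding's inequality, polynomially many rollouts make all estimates at this step accurate except with probability $\eta/(3N)$.

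For each pair $(s,o)$, consider the sampled chains with that pair. Store the candidate of least estimated score that is formed from the entries of one such chain. At a checkpoint, fix the route's last entry and solve a shortest-path problem over routes of at most $2K$ entries. This takes polynomial time. Define the table entry by (14), and leave it arbitrary if no sample has that pair.

Accurate estimates give score errors of at most $2\xi$. The stored candidate's true score is then at most $4\xi$ above the smallest sampled $v^*$ for its pair.

Now follow an independent test episode. Given the earlier candidates, its chain and the $n_0$ sampled chains are independent and identically distributed. For each of the at most $KQ$ pairs, at most one chain can be the unique minimizer of $v^*$ among chains with that pair. By symmetry, the test chain is such a minimizer with probability at most $KQ/(n_0+1)\le\eta/(3N)$. This includes the case in which no sample shares its pair.

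Count this event, or an inaccurate estimate, as a failure, and set the potential to zero thereafter. Over all steps, these failures have probability at most $2\eta/3$. Otherwise, Lemma 6 applies with $\sigma=4\xi$. The expected potential thus increases by at most $24L^2N\xi$ in total. Dividing by $L$, as in the proof of Theorem 1, adds $\eta/3$ to the error. □

## C PARTIAL OBSERVABILITY

*Proof of Proposition 8(a).* Take two tables of fair bits and condition on $G_1=G_2$. Present $U_1,(J_1,U_2),J_2$, with the common bit as the target. At the first cut, the suffix determines $G_2$. At the second, the encoder sends $G_1$. So $E_{\rm joint}(2)=0$.

Without the conditioning, Lemma 9 applies. For any $M$-state controller, the event that $G_1=G_2$ and its answer differs from this bit has probability at least $1/4-\tau$. Its conditional error is therefore at least $1/2-2\tau$. Take $T$ large. □

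*Proof of Proposition 8(b).* At step $t$, the hidden state emits $O_t$ and then moves according to $A_t$. Put $D=\lceil61KNH/\eta\rceil$, and let $b_0$ be the initial hidden-state law. Obtain $b_t$ by conditioning $b_{t-1}$ on $O_t$, applying the transition for $A_t$, and rounding to a probability vector with entries in $D^{-1}\mathbb Z$. Rounding changes the law by at most $H/D$ in total variation. Define updates, policies and summaries arbitrarily on sequences of probability zero.

Consider the surrogate environment that draws $O_t$ from the predictive law of $b_{t-1}$. Define the $j$th hybrid to follow the surrogate through step $j$, draw the next hidden state from $b_j$, and then follow the true environment. Consecutive hybrids differ by one rounding. The true and surrogate episode laws under $\pi$ are therefore within total variation $\zeta=NH/D$.

With observations $(b_{t-1},O_t)$, the surrogate is a finite, fully observed Markov environment. Apply Theorem 1 to it. The resulting controller can be run by storing $(S_t,b_t)$, which takes at most $K(D+1)^H$ values. Its error in the true environment is at most

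$$60\bigl(\mathbb E\min\{W,K\}+K\zeta\bigr)+\zeta\le60\,\mathbb E\min\{W,K\}+\eta.\qquad\square$$
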